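# A short proof and a correction of sufficient conditions for differential inclusions of Bolza type with state constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mahmudov and Çiçek stated sufficient conditions of optimality for a Bolza problem with a convex differential inclusion, state constraints and free final time. A planar example shows that their theorem is false as stated. By one integration by parts we prove it for fixed final time, and for free final time when the running cost does not depend on the state. In dimension at least two and on a bounded time interval, every other continuous running cost that is convex in the state admits a counterexample. For arbitrary running costs the free-time theorem becomes true if strict transversality is imposed on a conjugate arc for the zero running cost. The same integration by parts gives a corrected duality theorem for fixed final time.

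**Key words and phrases:** *Differential inclusion, state constraints, free final time, sufficient conditions, duality*
**Math. Subj. Class.:** *49K21, 49N15, 34A60*

---

# 1 Introduction

We consider the problem

$$I(x(\cdot),\theta)=\varphi(x(\theta),\theta)+\int_{t_0}^{\theta}g(x(t),t)\,dt\to\inf,\tag{1}$$

$$\dot x(t)\in a(x(t),t)\quad\text{for a.e. }t\in[t_0,\theta],\tag{2}$$

$$x(t_0)=x_0,\qquad x(\theta)\in M,\tag{3}$$

$$x(t)\in F(t)\quad\text{for all }t\in[t_0,\theta].\tag{4}$$

Here $a(x,t)$, $F(t)$, $M$ are subsets of $\mathbb R^n$, and $g,\varphi$ are real-valued. The final time $\theta$ is either fixed or free to vary in $[t_0,T]$ or $[t_0,\infty)$. A *trajectory* is an absolutely continuous solution of (2) and (4) which starts at $x_0$ and along which $g$ is integrable. It is *admissible* if it ends in $M$. The candidate for optimality is an admissible trajectory $\tilde x$ with final time $t_1$.

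The main theorem of Mahmudov and Çiçek [1, Theorem 2.1] asserts that, for convex data and a functional increasing in time, a conjugate inclusion with jump and transversality conditions makes $\tilde x$ optimal. **For free final time this assertion is false, so it cannot be proved at its stated strength.**

In Section 2 we recall the assertion and prove a corrected theorem. It contains the assertion unchanged when the final time is fixed or $g$ is independent of $x$. The proof uses no Hamiltonian, no subdifferential representation of the locally conjugate mapping and no Moreau–Rockafellar theorem. No result of [1] is used.

In Section 3 we treat duality for fixed final time. Two signs in the dual problem of [1] have to be changed.

In Section 4 we give the counterexamples. We also show that, for $n\ge2$, a bounded time interval and continuous $g$ convex in $x$, independence of $x$ is exactly what makes the free-time assertion valid for all choices of the other data.

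Proving sufficiency by integrating a pointwise inequality is classical, and we claim no credit for it. See Mangasarian [2], and Leitmann and Stalford [3], whose hypothesis is the analogue of our inequality (7) for control systems. Dual arcs of bounded variation for convex state-constrained Bolza problems were developed by Rockafellar [4]. Section 3 follows the usual pattern of that theory; compare Pennanen and Perkkiö [5, Theorem 4.1]. Locally conjugate mappings come from Pshenichnyi [6].

Excluding early arrival by a strict transversality condition is an idea from Blagodatskikh's work on time-optimal problems [7, 8]. Seierstad [9] uses more than one adjoint function in free-time sufficient conditions. The closest later proof known to us is Mahmudov's [10, Theorem 3.1]. It concerns fixed time, without running cost or jumps, and passes through the Hamiltonian. For fixed time our gain over the classical arguments is only one of economy. We have not found the counterexamples or Theorem 4.1 in the literature.

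**Definition 1.1:** For a set $C$ and a point $z\in C$ put

$$W_C(z^*)=\inf_{c\in C}\langle c,z^*\rangle,\qquad K_C^*(z)=\{z^*:\langle c-z,z^*\rangle\ge0\ \text{ for all }c\in C\}.$$

Thus $z^*\in K_C^*(z)$ if and only if $W_C(z^*)=\langle z,z^*\rangle$. Let $G(t)$ be the graph of $a(\cdot,t)$. The *locally conjugate mapping* at $z\in G(t)$ is

$$a^*(p;z,t)=\{w:(-w,p)\in K^*_{G(t)}(z)\}.$$

We write $u\in\partial g(x,t)$ if $g(x',t)-g(x,t)\ge\langle u,x'-x\rangle$ for all $x'$, and likewise for $\varphi$. For convex data these are the notions of [1].

**Definition 1.2:** An *arc* is a function on $[t_0,t_1]$ of the form

$$p(t)=p^0(t)+\sum_{\tau_i\le t}p_i,\tag{5}$$

where $p^0$ is absolutely continuous, the $\tau_i\in(t_0,t_1)$ are at most countably many distinct points, and $\sum|p_i|<\infty$. We put $\dot p=\dot p^0$. For left-continuous arcs, use strict inequalities under the summation signs in (5) and (6); nothing else changes.

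**Lemma 1.1:** If $p$ is an arc, $s\le t_1$, and $z$ is absolutely continuous on $[t_0,s]$, then

$$\langle z(s),p(s)\rangle-\langle z(t_0),p(t_0)\rangle=\int_{t_0}^{s}\big[\langle z,\dot p\rangle+\langle\dot z,p\rangle\big]dt+\sum_{\tau_i\le s}\langle z(\tau_i),p_i\rangle.\tag{6}$$

**Proof.** For $p^0$ this is the product rule. Add to it the identities

$$\langle z(s),p_i\rangle=\int_{\tau_i}^s\langle\dot z,p_i\rangle\,dt+\langle z(\tau_i),p_i\rangle,\qquad\tau_i\le s.$$

Sum and integral commute because $|\dot z|\sum|p_i|$ is integrable. ∎

# 2 Sufficient conditions of optimality

With $p$ written for the conjugate variable $x^*$, Theorem 2.1 of [1] is the following assertion.

> **(S)** Let $g$, $\varphi$, $M$, $F(t)$, $G(t)$ be convex and let $a$ be a bounded mapping. Let $I(x(\cdot),t)$ be strictly increasing in $t$ along every trajectory. Suppose that an arc $p$ satisfies:
>
> a) for a.e. $t$, $\ -\dot p(t)\in a^*(p(t);(\tilde x(t),\dot{\tilde x}(t)),t)+\partial g(\tilde x(t),t)$, and $\dot{\tilde x}(t)$ minimizes $\langle\cdot,p(t)\rangle$ on $a(\tilde x(t),t)$;
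>
> 1\) $p(t_1)\in\partial\varphi(\tilde x(t_1),t_1)$ and $p(t_1)\in K_M^*(\tilde x(t_1))$;
>
> 2\) $\langle\tilde x(\tau_i),p_i\rangle=W_{F(\tau_i)}(p_i)$ for all $i$;
>
> 3\) $-\langle\tilde x(t),p(t)\rangle<W_{M\cap F(t)}(-p(t))$ for $t_0\le t<t_1$.
>
> Then $\tilde x$ is optimal.

Boundedness is meant in the sense of [6]: $|y|\le c(1+|x|)$ for $y\in a(x,t)$. Condition 3) is strict transversality, in the form in which the proof in [1] uses it. We need only the following consequences of these conditions.

**Definition 2.1:** An arc $p$ is *$g$-conjugate* if it satisfies 2) and, for a.e. $t\in[t_0,t_1]$,

$$\langle x-\tilde x(t),\dot p(t)\rangle+\langle y-\dot{\tilde x}(t),p(t)\rangle\ \ge\ g(\tilde x(t),t)-g(x,t)\quad\text{for all }x\in F(t),\ y\in a(x,t).\tag{7}$$

It is *$0$-conjugate* if the same holds with $g$ replaced by $0$. It is *strictly transversal* if

$$\langle m-\tilde x(t),p(t)\rangle<0\quad\text{for all }t\in[t_0,t_1),\ m\in M\cap F(t).\tag{8}$$

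Clearly 3) implies (8). Also a) implies (7). Indeed, write $-\dot p=w+u$ with $w\in a^*$, $u\in\partial g$, and add the defining inequalities

$$-\langle x-\tilde x,w\rangle+\langle y-\dot{\tilde x},p\rangle\ge0,\qquad-\langle x-\tilde x,u\rangle\ge g(\tilde x,t)-g(x,t).$$

They are needed only for $x\in F(t)$.

**Theorem 2.1:** Let $\tilde x$ be admissible with final time $t_1$, and let $p$ be a $g$-conjugate arc with $p(t_1)\in\partial\varphi(\tilde x(t_1),t_1)$.

i) Then $\tilde x$ is optimal for the fixed final time $t_1$.

ii) If $I(x(\cdot),t)$ is nondecreasing in $t$ along every admissible trajectory, then $\tilde x$ is optimal among admissible trajectories with final time $\theta\ge t_1$.

iii) If, in addition to the hypothesis of ii), some $0$-conjugate arc $q$ is strictly transversal, then $\tilde x$ is optimal for free final time.

**Proof.** Let $x$ be admissible with final time $\theta$, and apply (6) to $z=x-\tilde x$. We have $z(t_0)=0$, the jump terms are nonnegative by 2), and (7) bounds the integrand. Hence

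$$\langle x(s)-\tilde x(s),p(s)\rangle\ \ge\ \int_{t_0}^s\big[g(\tilde x(t),t)-g(x(t),t)\big]dt,\qquad s\le\min(\theta,t_1).\tag{9}$$

If $\theta\ge t_1$, take $s=t_1$. The left side is at most $\varphi(x(t_1),t_1)-\varphi(\tilde x(t_1),t_1)$, so $I(x(\cdot),t_1)\ge I(\tilde x(\cdot),t_1)$. This proves i) and ii).

If $\theta<t_1$, then (9) for $q$ and the zero running cost gives $\langle x(\theta)-\tilde x(\theta),q(\theta)\rangle\ge0$. Since $x(\theta)\in M\cap F(\theta)$, this contradicts (8) for $q$. Thus iii) follows from ii). ∎

**Remark 2.1.1:** Part i) proves (S) for fixed final time. If $g$ does not depend on $x$, the right side of (7) vanishes, and part iii) with $q=p$ proves (S) for free final time. This includes the time-optimal problem. Convexity, boundedness, strictness of the monotonicity and the inclusion $p(t_1)\in K_M^*(\tilde x(t_1))$ were not used.

**Remark 2.1.2:** The arc $q$ excludes early arrival altogether. To allow early arrival, one may replace the existence of $q$ in iii) by the condition

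$$\varphi(m,t)-\langle m-\tilde x(t),p(t)\rangle\ \ge\ \varphi(\tilde x(t_1),t_1)+\int_t^{t_1}g(\tilde x(r),r)\,dr\tag{10}$$

for all $t\in[t_0,t_1)$ and $m\in M\cap F(t)$. For $\theta<t_1$, adding (9) at $s=\theta$ to (10) at $(m,t)=(x(\theta),\theta)$ gives $I(x(\cdot),\theta)\ge I(\tilde x(\cdot),t_1)$.

**Remark 2.1.3:** The error in [1] occurs just before its formula (18). There the inequality $\langle x(\theta)-\tilde x(\theta),p(\theta)\rangle\ge0$ is obtained by applying condition 1) at the time $\theta$, although that condition is assumed only at $t_1$. The valid lower bound is the right side of (9), which may be negative.

# 3 Duality

In this section the final time $t_1$ is fixed. Let $g^*$, $\varphi^*$ be the Fenchel conjugates with respect to $x$, and put $\Omega_a(w,p,t)=W_{G(t)}(-w,p)$. For an arc $p$, functions $\xi,u:[t_0,t_1]\to\mathbb R^n$ and a vector $v$, define

$$D(t)=\Omega_a(\xi(t)-\dot p(t)-u(t),p(t),t)+W_{F(t)}(\xi(t))-g^*(u(t),t),$$

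$$I_*=\langle x_0,p(t_0)\rangle-\varphi^*(v,t_1)+W_M(v-p(t_1))+\int_{t_0}^{t_1}D(t)\,dt+\sum_iW_{F(\tau_i)}(p_i).\tag{11}$$

The quadruple $(p,\xi,u,v)$ is *admissible* if $D$ is integrable, the series converges absolutely and the remaining terms are finite. The dual problem is to maximize $I_*$ over admissible quadruples.

For $p$ without jumps, (11) is the functional (21) of [1], with $v=v^*(t_1)-\xi^*(t_1)$, except for two signs. In [1] one finds $-\xi$ inside $\Omega_a$ and $-W_{F(t)}(\xi)$. Example 4.2 shows that weak duality fails with those signs. Ours agree with the later paper [10].

**Theorem 3.1:** For every admissible trajectory $x$ on $[t_0,t_1]$ and every admissible quadruple, $I_*\le I(x(\cdot),t_1)$. Equality holds if and only if

$$\begin{gathered}
\xi-\dot p-u\in a^*(p;(x,\dot x),t),\qquad\xi\in K^*_{F(t)}(x),\qquad u\in\partial g(x,t)\qquad\text{a.e.},\\
v\in\partial\varphi(x(t_1),t_1),\qquad v-p(t_1)\in K_M^*(x(t_1)),\qquad p_i\in K^*_{F(\tau_i)}(x(\tau_i))\ \text{ for all }i.
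\end{gathered}\tag{12}$$

Any quadruple satisfying (12) with an admissible $x$ is itself admissible. It then solves the dual problem, $x$ solves the direct problem, and the two values are equal.

**Proof.** Evaluating each infimum and supremum along $x$ gives

$$\begin{aligned}
D(t)&\le g(x,t)+\langle x,\dot p\rangle+\langle\dot x,p\rangle\quad\text{a.e.},\\
-\varphi^*(v,t_1)+W_M(v-p(t_1))&\le\varphi(x(t_1),t_1)-\langle x(t_1),p(t_1)\rangle,\\
W_{F(\tau_i)}(p_i)&\le\langle x(\tau_i),p_i\rangle.
\end{aligned}$$

Substitute these into (11) and apply (6) with $z=x$ and $s=t_1$. The result is $I_*\le I(x(\cdot),t_1)$.

Equality means that all the extrema are attained along $x$, which is (12) by Definition 1.1. Under (12) the three displayed relations are equalities, so the quadruple is admissible. Both optimality statements then follow from the inequality already proved. ∎

# 4 Examples showing that the corrections are needed

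**Example 4.1 (assertion (S) is false).** Let $n=2$, $t_0=0$, $x_0=(0,0)$, $F(t)=\mathbb R^2$, and

$$a(x)=\{1+x_2\}\times[-8,8],\qquad M=\{(1,0)\},\qquad g(x)=2+x_2,\qquad\varphi(x)=-x_1.$$

The data are convex and $a$ is bounded. Along every trajectory

$$I(x(\cdot),\theta)=-\int_0^\theta(1+x_2)\,dt+\int_0^\theta(2+x_2)\,dt=\theta,$$

which is strictly increasing.

Take $\tilde x(t)=(t,0)$, $t_1=1$ and $p\equiv(-1,0)$. For $w=(0,-1)$ and $y\in a(x)$,

$$-\langle x-\tilde x,w\rangle+\langle y-\dot{\tilde x},p\rangle=x_2-(y_1-1)=0.$$

So $w\in a^*$ and $-\dot p=0=w+\nabla g$. Also $\langle\cdot,p\rangle$ is constant on $a(\tilde x(t))$, and a) holds. Condition 1) holds since $p=\nabla\varphi$ and $M$ is a point. There are no jumps. Condition 3) reads $t<1$. Thus (S) declares $\tilde x$ optimal, with cost $1$.

However, on $[0,\tfrac12]$ put

$$x_2(t)=8\min\{t,\tfrac12-t\},\qquad x_1(t)=t+\int_0^tx_2(r)\,dr.$$

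This trajectory has $x(\tfrac12)=(1,0)\in M$, and its cost is $\tfrac12$.

Reversing the inequality in 3) would not save (S). With $g=-x_2$, $\varphi=x_1$ and $p\equiv(1,0)$, the same two trajectories refute that version too.

The construction extends to every continuous convex running cost that depends on the state.

**Theorem 4.1:** Let $n\ge2$ and let the final time be free in $[t_0,T]$, where $t_0<T<\infty$. Let $g$ be continuous on $\mathbb R^n\times[t_0,T]$ and convex in $x$. Then (S) holds for this $g$ and all choices of $a,F,M,\varphi,x_0$ if and only if $g$ does not depend on $x$. As in [1], continuity of $a$ in $t$ is not required.

**Proof.** Sufficiency is Remark 2.1.1. For necessity, suppose that $g(b,s)>g(b-f,s)$ for some $b,f\in\mathbb R^n$ and some $s$. By continuity we may assume $s<T$. Choose a unit vector $e\perp f$, and put $\tilde x(t)=b+(t-s)e$ and $x_0=\tilde x(t_0)$.

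On $[t_0,T]$ the mapping $t\mapsto\partial g(\tilde x(t),t)$ has nonempty values and compact graph. By the Kuratowski–Ryll-Nardzewski theorem, any such mapping has a bounded measurable selection $u(t)$. Choose $t_1\in(s,T]$ so close to $s$ that

$$\langle u(t),f\rangle\ \ge\ g(\tilde x(t),t)-g(\tilde x(t)-f,t)\ >\ 0,\qquad s\le t\le t_1.\tag{13}$$

With a constant $C$ to be fixed below, set $F(t)=\mathbb R^n$ and

$$a(x,t)=\big\{(1+\langle u(t),x-\tilde x(t)\rangle)e+\lambda f:\ |\lambda|\le1\big\},$$

$$M=\{x:\langle e,x-\tilde x(t_1)\rangle=0\},\qquad\varphi(x,t)=Ct-\langle e,x\rangle,\qquad p\equiv-e.$$

The data are convex, $a$ is bounded, and $\tilde x$ is admissible on $[t_0,t_1]$. On the graph of $a$ we have $\langle x-\tilde x,u\rangle+\langle y-e,p\rangle=0$. Hence $-u\in a^*$, and a) holds. Conditions 1) and 2) are immediate, and 3) reads $t<t_1$.

Let $x$ coincide with $\tilde x$ up to time $s$ and use $\lambda=1$ afterwards. For $t\ge s$ we have $x=\tilde x+\alpha e+(t-s)f$, where

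$$\dot\alpha=\langle u,e\rangle\alpha+(t-s)\langle u,f\rangle,\qquad\alpha(s)=0.$$

By (13) and variation of constants, $\alpha(t_1)>0$. The function $\langle e,x(t)-\tilde x(t_1)\rangle=t-t_1+\alpha(t)$ is therefore negative at $s$ and positive at $t_1$. So $x(\theta)\in M$ for some $\theta<t_1$ independent of $C$.

The difference $I(x(\cdot),\theta)-I(\tilde x(\cdot),t_1)$ is $C(\theta-t_1)$ plus a term independent of $C$, so it is negative for large $C$. By Gronwall's inequality, all trajectories and their velocities are uniformly bounded on $[t_0,T]$. For large $C$ we therefore also have

$$\frac{d}{dt}I=C-\langle e,\dot x\rangle+g(x,t)\ge1\quad\text{a.e.}$$

along every trajectory. All hypotheses of (S) hold, and $\tilde x$ is not optimal. ∎

**Example 4.2 (the signs in the dual problem).** Let $n=1$, $[t_0,t_1]=[0,1]$, $x_0=0$, $a\equiv\{0\}$, $M=\{0\}$, $F\equiv[-1,1]$ and $g=\varphi=0$. The direct problem has value $0$.

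Take $p(t)=1-t$, $\xi\equiv1$, $u\equiv0$ and $v=0$. In the functional (21) of [1], we have $\Omega_a(-\xi-\dot p-u,p,t)=\Omega_a(0,p,t)=0$, and the only nonzero term is

$$-\int_0^1W_{[-1,1]}(1)\,dt=1.$$

That functional thus exceeds the value of the direct problem, contrary to Theorem 3.1 of [1].
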